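# Spouse Links and V-Structures from the Score's Jacobian: A Short Proof by Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovering a causal graph from its moral graph requires deleting the links between non-adjacent spouses and orienting the V-structures. The main theorem of Liu et al. (2024) states that a search based on the Jacobian of the score does both in the large sample limit. This paper gives a short, self-contained proof. Once the common children of two spouses and their descendants are integrated out, no factor of the density involves both spouses, and the remaining product splits in two. The rest of the argument concerns three variables at a time. The proof uses neither d-separation nor a theory of collider sets, and it never differentiates a causal mechanism. We also show that the orientation step of the published pseudocode is incorrect. We prove the full conclusion with the standard correction, which changes no test.

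**Keywords:** Causal Discovery; Moral Graph; V-Structure; Score Matching; Faithfulness

## 1. Introduction

Learning causal relations from observations often begins with the Markov blanket of each variable. The blankets determine the moral graph, which joins each variable to its parents, its children and its spouses. To reach the Markov equivalence class, one must discard the links that join only spouses and locate the V-structures that created them.

Liu et al. (2024) do this in their method for mixed linear and nonlinear additive noise models. Their Algorithm 5 searches for a marginal distribution in which one entry of the score's Jacobian vanishes. Their theorem, stated in their Section 4.3 and called Theorem 4.3 in their Appendix E, says that this search finds all spouse links and all V-structures. Its hypotheses are faithfulness, causal sufficiency and consistent estimation.

A proof must show that the search succeeds on every spouse link, and that whichever success comes first gives the right orientations. The usual route to such statements passes through d-separation and the classification of blocked paths. We obtain both facts directly from the definitions.

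The paper makes three contributions:

- We prove the theorem from one regrouping of the Markov factorization and a covariance calculation in three variables. No published theorem is invoked.
- The proof covers every order of enumeration and needs neither additive nor Gaussian noise. The same lemmas identify the moral graph.
- We show on four vertices that the printed orientation step fails for every order of enumeration, so some correction to it is unavoidable.

## 2. Related Work

**Resolving Markov blankets.** Margaritis and Thrun (1999) learn a directed graph from Markov blankets. The closest earlier work is Pellet and Elisseeff (2008), who introduce collider sets and justify a related search by d-separation. The idea of leaving out colliders together with their descendants comes from their work and from Liu et al. (2024). Orienting only the links that survive deletion is the practice of Pellet and Elisseeff and of the PC algorithm (Spirtes et al., 2000). Mokhtarian et al. (2021) also check adjacency before accepting a collider.

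**Marginalization and faithfulness.** Integrating out descendants and then splitting the remaining factors is the method of Lauritzen et al. (1990). Squires et al. (2020) use the disappearance of moral edges under marginalization to find causal orders. Our Lemma 3 is the known fact that faithfulness implies adjacency-faithfulness and orientation-faithfulness (Ramsey et al., 2006). We prove it with small Gaussian models, in the spirit of Geiger and Pearl (1990).

**The score in causal discovery.** The connection between conditional independence and mixed derivatives of the log-density, our Lemma 1, appears in Lin (1997) and Spantini et al. (2018, Lemma 4.1). Rolland et al. (2022) find leaves from the score's Jacobian, and Montagna et al. (2025) treat models with hidden variables. The tools used below are therefore classical. Our contribution is the short and complete argument built from them.

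Section 3 fixes the setting. Section 4 states the lemmas and the theorem, Section 5 gives examples, and Section 6 concludes. Appendices A to D contain the whole proof.

## 3. Preliminaries

Let $\mathcal G$ be a directed acyclic graph (DAG) on a finite set $\mathbf V$, with parent sets $\mathrm{PA}_v$ and child sets $\mathrm{CH}_v$. The word *adjacent* always refers to $\mathcal G$. The moral graph $\mathcal G^m$ links two vertices when both belong to some family $\{v\}\cup\mathrm{PA}_v$. A *spouse link* is a link of $\mathcal G^m$ between non-adjacent vertices. A *V-structure* is a triple $i\to k\leftarrow j$ with $i$ and $j$ non-adjacent. Paths have no repeated vertices.

**Model definition.** All variables are observed, and their density factorizes as

$$p(x)=\prod_{v\in\mathbf V}p_v(x_v\mid x_{\mathrm{PA}_v}). \tag{1}$$

This expresses causal sufficiency and the Markov condition. It holds in the model of Liu et al. (2024),

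$$X_v=f_v(X_{\mathrm{PA}_v})+N_v,\qquad N_v\sim\mathcal N(0,\sigma_v^2)\ \text{independent}, \tag{2}$$

where each $f_v$ is twice continuously differentiable and may be linear or nonlinear. We use their definition of *faithfulness*: each conditional independence of $p$ is entailed by the Markov condition, that is, it holds in every distribution that is Markov to $\mathcal G$.

For distinct $i,j$ and $\mathbf Z\subseteq\mathbf V\setminus\{i,j\}$, write

$$H_{ij}^{\mathbf Z}=\frac{\partial^2\log p(x_i,x_j,x_{\mathbf Z})}{\partial x_i\,\partial x_j}.$$

We take the marginal densities to be positive and twice continuously differentiable, as Liu et al. implicitly do when they use these entries. We say that $\mathbf Z$ *passes* for $(i,j)$ if $H_{ij}^{\mathbf Z}$ vanishes identically.

For a fixed pair $(i,j)$, let $\mathbf T$ be the set of its common neighbors in $\mathcal G^m$. Let $\mathbf B$ be the set of interior vertices of paths from $i$ to $j$ in $\mathcal G^m$. Thus $\mathbf T\subseteq\mathbf B$.

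## 4. Resolving the moral graph by factorization

We first construct one passing set, then describe what any passing set reveals, and finally apply both facts to the search.

### 4.1. Finding a Passing Set

**Lemma 1.** *The following are equivalent:*

*(i) $\mathbf Z$ passes for $(i,j)$;*

*(ii) $p(x_i,x_j,x_{\mathbf Z})=a(x_i,x_{\mathbf Z})\,b(x_j,x_{\mathbf Z})$ for some positive functions $a,b$;*

*(iii) $X_i\perp\!\!\!\perp X_j\mid X_{\mathbf Z}$.*

Appendix A has the proof. By (ii), finding a passing set is a matter of separating the factors in (1).

**Lemma 2.** *Let $i,j$ be non-adjacent. Let $\mathbf R$ consist of their common children and all descendants of those children. Then $\mathbf Z$ passes whenever*

$$\mathbf B\setminus\mathbf R\ \subseteq\ \mathbf Z\ \subseteq\ \mathbf V\setminus(\mathbf R\cup\{i,j\}).$$

This is proved in Appendix B, without faithfulness.

### 4.2. Reading the Graph from a Passing Set

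**Lemma 3.** *Suppose that $p$ is faithful and that $\mathbf Z$ passes for $(i,j)$. Then $i,j$ are non-adjacent, and a vertex $k$ adjacent to both is a common child if and only if $k\notin\mathbf Z$.*

See Appendix C. These lemmas already identify the moral graph. Take $\mathbf Z=\mathbf V\setminus\{i,j\}$. If $i,j$ are not linked in $\mathcal G^m$, then $\mathbf R=\emptyset$ and $\mathbf Z$ passes by Lemma 2. If they are linked, then they are adjacent or have a common child in $\mathbf Z$, and $\mathbf Z$ fails by Lemma 3.

### 4.3. Identifying Spouse Links and V-Structures

The input is $\mathcal G^m$, in which any edges of $\mathcal G$ may already carry their true direction. For $\mathbf S\subseteq\mathbf T$, let $\mathbf D(\mathbf S)$ be the set of vertices of $\mathbf B\setminus\mathbf S$ reachable from $\mathbf S$. Liu et al. leave reachability unspecified. For definiteness, we use paths that avoid $i,j$ and never run against an arrow. The proof of the theorem needs only that the descendants of a common child are reachable from it.

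Lines 4 to 19 of their Algorithm 5 test the *candidates*

$$\mathbf Z=\bigl(\mathbf B\setminus(\mathbf S\cup\mathbf D(\mathbf S))\bigr)\cup\mathbf S',\qquad \mathbf S\subseteq\mathbf T,\quad \mathbf S'\subseteq\mathbf D(\mathbf S). \tag{3}$$

Where their pseudocode and text differ, we follow the text. All triangles of the moral graph are examined (their Section 4.3), and paths with two edges contribute to $\mathbf B$ (their Appendix E).

**Algorithm 1** (Algorithm 5 of Liu et al., with the orientation step corrected)

1. For each link $i-j$ in a triangle of $\mathcal G^m$, test the candidates (3), looping over $\mathbf S$ and then $\mathbf S'$. Stop at the first passing $\mathbf Z$, if any, and record $\mathbf C_{ij}=\mathbf T\setminus\mathbf Z$.
2. Delete every link for which a candidate passed.
3. For each deleted link $i-j$ and each $k\in\mathbf C_{ij}$ still linked to both $i$ and $j$, declare and orient $i\to k\leftarrow j$.

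The tests and the deletion decisions are those of the original search. The printed version, however, declares $i\to k\leftarrow j$ at once for every $k$ in the successful $\mathbf S$. Section 5 shows that the theorem is false for that rule. If the sets $\mathbf S$ are tried from largest to smallest, then $\mathbf C_{ij}=\mathbf S$ (Appendix E.2). In that case the only change is to wait for the deletions and orient only surviving pairs of links.

**Theorem 1.** *Let $p$ satisfy (1) and be faithful to $\mathcal G$, and let the Jacobians of the marginal scores be estimated consistently. With probability tending to one, for every order of enumeration, Algorithm 1 deletes exactly the spouse links and declares exactly the V-structures of $\mathcal G$.*

The proof is in Appendix D.

### 4.4. Testing with an Estimated Jacobian

Given i.i.d. observations $x^1,\dots,x^n$, consistency of the estimates $\widehat H_{ij}^{\mathbf Z}$ means that

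$$\varepsilon_n=\max_{i,j,\mathbf Z}\ \frac1n\sum_{t=1}^n\bigl|\widehat H_{ij}^{\mathbf Z}(x^t)-H_{ij}^{\mathbf Z}(x^t)\bigr|\longrightarrow0\quad\text{in probability}.$$

A candidate is accepted when $\widehat\theta=\frac1n\sum_t|\widehat H_{ij}^{\mathbf Z}(x^t)|$ is at most $\tau_n$. Here $\tau_n\to0$ slowly enough that $\Pr(\varepsilon_n>\tau_n)\to0$, which consistency makes possible. Any other consistent test of $H_{ij}^{\mathbf Z}\equiv0$ would serve equally well.

## 5. Examples

**Setup.** The examples use exact tests, an undirected input and faithful linear Gaussian models. Such models exist on every DAG, since the unfaithful parameters form a Lebesgue null set (Spirtes et al., 2000, Theorem 3.2). Theorem 1 does not depend on this section.

**A diamond.** Take $i\leftarrow u\to j$ and $i\to k\leftarrow j$. Then $\mathbf B=\{u,k\}$ and $\mathbf R=\{k\}$. Integrating out $x_k$ leaves $p(x_u)\,p(x_i\mid x_u)\,p(x_j\mid x_u)$, so $\{u\}$ passes. The empty set fails by Lemma 3. This shows why paths with two edges must count: without them $\mathbf B$ would be empty and the spouse link would remain.

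**Failure of the printed orientation step.** Consider the DAGs

$$\mathcal G_1:\ \ i\to k\leftarrow j,\quad i\to l\leftarrow j,\quad k\to l;\qquad\qquad \mathcal G_2:\ \ i\to k\leftarrow j,\quad l\to i,\quad l\to k.$$

Both have the complete moral graph on four vertices, and both satisfy $X_i\perp\!\!\!\perp X_j$. For the link $i-j$ we have $\mathbf T=\mathbf B=\{k,l\}$.

The choice $\mathbf S=\emptyset$ tests only $\{k,l\}$, which fails by Lemma 3. Since $k$ and $l$ are linked, every nonempty $\mathbf S$ has the passing set $\emptyset$ among its candidates. The first nonempty $\mathbf S$ is therefore successful in both models.

- If this $\mathbf S$ is a singleton, the printed rule misses a V-structure of $\mathcal G_1$.
- If it is $\{k,l\}$, the printed rule declares $i\to l\leftarrow j$ in $\mathcal G_2$, which reverses a true edge.

No order of enumeration is correct for both graphs. Algorithm 1 handles both: it records $\{k,l\}$ in $\mathcal G_1$, and in $\mathcal G_2$ it deletes $l-j$ before orienting.

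## 6. Conclusion

The correctness of the search rests on two elementary facts. Integrating out the common children and their descendants produces a passing candidate, and any passing candidate classifies the true common neighbors. Like the original theorem, the result assumes consistent estimation and concerns this stage of the method alone. It does not certify arrows supplied by an earlier stage.

## Appendix A. Proof of Lemma 1

*Proof.* Fix $x_{\mathbf Z}$ and put $\ell(x_i,x_j)=\log p(x_i,x_j,x_{\mathbf Z})$. The mixed derivative of $\ell$ vanishes identically exactly when $\ell(x_i,x_j)=\ell(x_i,0)+\ell(0,x_j)-\ell(0,0)$. Hence (i) and (ii) are equivalent.

For continuous densities, (iii) is the identity

$$p(x_i,x_j,x_{\mathbf Z})\,p(x_{\mathbf Z})=p(x_i,x_{\mathbf Z})\,p(x_j,x_{\mathbf Z}),$$

which gives (ii). Conversely, under (ii) both sides equal $ab\,(\int a\,dx_i)(\int b\,dx_j)$. □

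## Appendix B. Proof of Lemma 2

*Proof.* Put $\mathbf W=\mathbf V\setminus\mathbf R$. By acyclicity, $i,j\in\mathbf W$. Since $\mathbf R$ contains the children of its members, we can integrate its variables out of (1), children before parents. Each step removes one factor with integral one, leaving

$$p(x_{\mathbf W})=\prod_{v\in\mathbf W}p_v(x_v\mid x_{\mathrm{PA}_v}).$$

No remaining factor has both $x_i$ and $x_j$ among its arguments, because $i,j$ are non-adjacent and have no common child in $\mathbf W$.

Restrict $\mathcal G^m$ to $\mathbf W\setminus\mathbf Z$ and delete the link $i-j$ if present. Let $\mathbf I$ be the component of $i$ in this graph, and let $\mathbf J$ be the set of the other vertices. Then $j\in\mathbf J$, since a path from $i$ to $j$ would have an interior vertex in $\mathbf B\setminus\mathbf R\subseteq\mathbf Z$.

The arguments of a factor that lie outside $\mathbf Z$ form a clique in this graph, so they lie wholly in $\mathbf I$ or wholly in $\mathbf J$. Grouping the factors gives

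$$p(x_{\mathbf W})=g(x_{\mathbf I},x_{\mathbf Z})\,h(x_{\mathbf J},x_{\mathbf Z}).$$

Integrating over the variables in $\mathbf I\setminus\{i\}$ and $\mathbf J\setminus\{j\}$ yields Lemma 1(ii). □

## Appendix C. Proof of Lemma 3

*Proof.* By Lemma 1 and faithfulness, $X_i\perp\!\!\!\perp X_j\mid X_{\mathbf Z}$ holds in every linear model on $\mathcal G$ with independent standard Gaussian noises. Suppose that one of the configurations below occurs. Give its one or two edges weight $1$, and all other edges weight $0$. The variables outside the configuration are then jointly independent of those inside it, so they can be dropped from the conditioning.

| Configuration | $\operatorname{Cov}(X_i,X_j\mid X_{\mathbf Z})$ |
|---|---|
| an edge between $i$ and $j$ | $1$ |
| a chain or fork from $i$ to $j$ with middle vertex $k\notin\mathbf Z$ | $1$ |
| $i\to k\leftarrow j$ with $k\in\mathbf Z$ | $0-\frac{1\cdot1}{3}=-\frac13$ |

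Each value contradicts the independence. So none of the configurations occurs, which is the assertion. □

## Appendix D. Proof of Theorem 1

*Proof.* **(Tests).** If $H_{ij}^{\mathbf Z}\equiv0$, then $\widehat\theta\le\varepsilon_n$. Otherwise $\widehat\theta\ge\frac1n\sum_t|H_{ij}^{\mathbf Z}(x^t)|-\varepsilon_n$. This lower bound converges in probability to $\mathbb E|H_{ij}^{\mathbf Z}|$, which lies in $(0,\infty]$ because $H_{ij}^{\mathbf Z}$ is continuous and $p>0$. There are finitely many tests, so with probability tending to one all are decided correctly. We work on that event.

**(Spouse links).** By Lemma 3, no edge of $\mathcal G$ is deleted. Let $i-j$ be a spouse link, and let $\mathbf S$ be the set of common children of $i$ and $j$. Then $\emptyset\ne\mathbf S\subseteq\mathbf T$, so the link is examined. Directed paths from $\mathbf S$ avoid $i,j$ by acyclicity, and therefore

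$$\mathbf S\subseteq\mathbf B\cap\mathbf R\subseteq\mathbf S\cup\mathbf D(\mathbf S).$$

Choosing $\mathbf S'=\mathbf D(\mathbf S)\setminus\mathbf R$ in (3) thus gives the candidate $\mathbf B\setminus\mathbf R$, which passes by Lemma 2. The search stops at this candidate or earlier, and the link is deleted.

**(V-structures).** After Step 2, the surviving links are exactly the edges of $\mathcal G$, and the two ends of every V-structure form a deleted link. Consider a deleted link $i-j$, its accepted set $\mathbf Z$, and a vertex $k$ still linked to both ends. Then $k\in\mathbf T$, and Lemma 3 gives

$$k\in\mathbf C_{ij}\iff k\notin\mathbf Z\iff i\to k\leftarrow j\ \text{ in }\mathcal G.$$

Step 3 therefore declares exactly the V-structures. □

## Appendix E. Additional Discussions

### E.1. Comparison with earlier arguments

The argument in Appendix E of Liu et al. (2024) rests on their Lemma 5, on collider sets, and on a reduction to the d-separating sets of Pellet and Elisseeff (2008). It observes that some iteration omits all colliders and their descendants. To conclude that this iteration passes, it appeals to the marginal independence of non-adjacent spouses, which fails in the diamond of Section 5. It also does not examine a search that stops earlier.

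Lemma 2 settles the first point and Lemma 3 the second. Together they remove the need for collider sets and for the soundness and completeness theorems of d-separation. They also replace the separate derivative calculations for parents, children and spouses by which Liu et al. identify the moral graph.

### E.2. Comparison with the printed record

A set $\mathbf Z\subseteq\mathbf B$ is a candidate for $\mathbf S$ exactly when

$$\mathbf S\subseteq\mathbf B\setminus\mathbf Z\subseteq\mathbf S\cup\mathbf D(\mathbf S).$$

The right-hand set grows with $\mathbf S$. Hence a candidate $\mathbf Z$ for $\mathbf S$ is also a candidate for $\mathbf T\setminus\mathbf Z\supseteq\mathbf S$. When larger sets are tried first, the first success must therefore have $\mathbf S=\mathbf T\setminus\mathbf Z$.

### E.3. The orientation rule for mixed mechanisms

Lemma 2 of Liu et al. (2024) supplies directions beyond the equivalence class. Theorem 1 does not need it, but it too has a brief proof. In model (2), put $n_v=x_v-f_v(x_{\mathrm{PA}_v})$. Differentiating the logarithm of (1), as in Rolland et al. (2022), gives

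$$s_j:=\partial_j\log p=-\frac{n_j}{\sigma_j^2}+\sum_{c\in\mathrm{CH}_j}\frac{n_c\,\partial_jf_c}{\sigma_c^2}.$$

If every child of $j$ has a linear mechanism, then $s_j$ equals $f_j/\sigma_j^2$ plus an affine function. So $\partial_ks_j$ is constant for $k=j$ and for each child $k$. For a parent $k$, it has nonzero variance exactly when $\partial_kf_j$ is nonconstant, which is the sense of nonlinearity used in their proof.

For the converse direction, differentiate again and drop the nonpositive terms:

$$\partial_js_j\le\sum_{c\in\mathrm{CH}_j}\frac{n_c\,\partial_j^2f_c}{\sigma_c^2}.$$

Suppose that $\partial_j^2f_c$ is nonzero somewhere for a child $c$. In a topological order, fix the coordinates before $c$ at such a point, and choose those after $c$ so that their $n_v$ vanish. Only the term for $c$ then varies with $n_c$, and it is unbounded below. Thus a constant $\partial_js_j$ forces the mechanism of every child to be affine in $x_j$.
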